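# A Sharp Theorem on SDP Rank Reduction Just Below the Barvinok–Pataki Bound

Claude

*Autonomous unpublished manuscript*

A feasible system of $m$ linear equations in a positive semidefinite matrix has a solution of rank at most $r$, the largest integer with $r(r+1)/2\le m$. We ask how much accuracy must be given up to reach rank $r-k$, when the constraint matrices are positive semidefinite and the $i$–th equation is allowed a relative error $\epsilon_i$. We show that the condition $\sum_i\min\{\epsilon_i,k^{-1/2}\}\ge C_0r\sqrt k$ always suffices, however the tolerances are distributed. Conversely, for $\max\{2,\ln r\}\le k\le r$ and any tolerances for which this sum is at most $c_0r\sqrt k$, we construct a system that has no such solution. Here $C_0$ and $c_0$ are absolute constants. For equal tolerances and $1\le k\le r/2$, the worst–case error is $\Theta(\sqrt k/r)$. This determines how far the rank reduction theorem of So, Ye and Zhang can be improved in that range.

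*Key words:* Semidefinite Programming; Low–rank Matrices; Barvinok–Pataki Bound; Metric Embedding; Graph Realization

*MSC Subject Classification:* Primary: 90C22; Secondary: 46B85, 68W20

---

## 1. Introduction

This paper concerns the point at which exact rank reduction for semidefinite systems gives way to approximate rank reduction. Given symmetric positive semidefinite (psd) matrices $A_1,\dots,A_m$ of any common order and numbers $b_1,\dots,b_m\ge0$, we study the system

$$A_i\bullet X=b_i\quad\text{for } i=1,\dots,m;\qquad X\succeq0, \tag{1}$$

where $P\bullet Q=\operatorname{Tr}(P^TQ)$. Throughout, $r$ is the largest integer with $r(r+1)/2\le m$.

Barvinok [5] and Pataki [12] proved that a feasible system (1) has an exact solution of rank at most $r$. So, Ye and Zhang [14] proved that it has an approximate solution of any prescribed rank $d$, with relative error $O(\sqrt{\ln m/d})$ once $d\ge\ln m$. These two results do not meet. At $d=r-1$ the second allows an error of order $\sqrt{\ln r/r}$, as it does at $d=r/2$, whereas at $d=r$ no error is needed.

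To describe the transition, we give each equation its own tolerance $\epsilon_i\ge0$ and look for a matrix $X_0$ with

$$X_0\succeq0,\qquad \operatorname{rank}(X_0)\le r-k,\qquad |A_i\bullet X_0-b_i|\le\epsilon_ib_i\quad\text{for } i=1,\dots,m. \tag{2}$$

Our main result shows that the relevant quantity is the capped sum

$$S_k(\epsilon)=\sum_{i=1}^m\min\{\epsilon_i,\,k^{-1/2}\}.$$

**Theorem 1.1** *There are absolute constants $C_0,c_0>0$ such that the following hold for all integers $m\ge1$ and $1\le k\le r$ and all $\epsilon_1,\dots,\epsilon_m\ge0$.*

*(a) If $S_k(\epsilon)\ge C_0\,r\sqrt k$, then every feasible system (1) admits an $X_0$ satisfying (2).*

*(b) If $S_k(\epsilon)\le c_0\,r\sqrt k$ and $k\ge\max\{2,\ln r\}$, then there is a feasible system (1), with every $A_i$ of rank one, that admits no such $X_0$.*

For equal tolerances we obtain matching bounds for every $k$ up to $r/2$. Let $\epsilon^*(m,k)$ be the infimum of those $\epsilon$ for which every feasible system (1) admits a solution of (2) with $\epsilon_1=\dots=\epsilon_m=\epsilon$.

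**Theorem 1.2** *There is an absolute constant $C_1\ge2$ such that, for $1\le k\le r/2$,*

$$\frac{\sqrt k}{r+1}\le\epsilon^*(m,k)\le C_1\frac{\sqrt k}{r}.$$

**Remarks.**

(i) By Theorem 1.1(a), *any prescribed set* of $s\ge C_0kr$ equations can absorb the whole error. Each of them incurs relative error at most $C_0r\sqrt k/s$, and all the others hold exactly. For comparison, when $2\le k\le r/2$, the Barvinok–Pataki theorem reaches rank $r-k$ by discarding on the order of $kr$ equations. We see that relaxing a comparable number by $k^{-1/2}$ is enough.

(ii) The hypothesis of Theorem 1.1(a) can hold only if $k\le2r/C_0$. Its proof allows $A_i$ to be indefinite, and $b_i$ to have either sign, whenever $\epsilon_i=0$.

(iii) The closest earlier result is due to Jain [9]. For rank–one constraint matrices, he halves the rank from $2d$ to $d$ with error $O(\sqrt{\ln(2+m/d^2)/d})$. In our range this is $O(r^{-1/2})$, which has the right order only when $k$ is proportional to $r$. For smaller $k$, one can project along a uniformly random $k$–dimensional subspace, and a union bound then gives error $O((\sqrt{k\ln r}+\ln r)/r)$. Theorem 1.2 removes both logarithms. Its lower bound is the classical trace argument for the regular simplex (Welch [17], Alon [2]). We know of no earlier counterpart to either part of Theorem 1.1.

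## 2. Proof of the Main Result

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, and let $N=n(n+1)/2$ be its dimension. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

We start with part (a). By [5, 12], system (1) has a solution $X=UU^T$ in which $U$ has $r$ columns, some of them possibly zero. Since $A_i\succeq0$, we have $\|U^TA_iU\|_F\le\operatorname{Tr}(U^TA_iU)=b_i$.

Suppose that $Z\in\mathbb S^r$ satisfies $\|Z\|\le1$ and $\dim\ker(I+Z)\ge k$. Then $X_0=U(I+Z)U^T$ is psd, has rank at most $r-k$, and obeys

$$A_i\bullet X_0-b_i=(U^TA_iU)\bullet Z. \tag{3}$$

The definition of $r$ also gives $m\le r(r+1)/2+r$. After normalizing the nonzero matrices $U^TA_iU$, part (a) therefore reduces to the following statement with $n=r$.

**Theorem 1.1′** *Let $A_1,\dots,A_m\in\mathbb S^n$ satisfy $\|A_i\|_F\le1$, where $m\le N+n$, and suppose that $S_k(\epsilon)\ge C_0n\sqrt k$. Then the set*

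$$\mathcal K=\{Z\in\mathbb S^n:\ \|Z\|\le1,\ \ |A_i\bullet Z|\le\epsilon_i\ \text{ for all } i\}$$

*contains a matrix $Z$ with $\dim\ker(I+Z)\ge k$.*

Call $Z\in\mathcal K$ *good* if $1$ or $-1$ is an eigenvalue of $Z$ of multiplicity at least $k$. As $\mathcal K=-\mathcal K$, it is enough to find a good matrix. This two–sided formulation follows Jain [9]; see also Tantipongpipat et al. [15]. We may assume that $\epsilon_i\le k^{-1/2}$ for all $i$.

Let $\mathcal N$ be the orthogonal complement of the span of the $A_i$. Suppose first that $\dim\mathcal N\ge2kn$. Take an extreme point $Z$ of $\{Z\in\mathcal N:\|Z\|\le1\}$, and let $E$ be the sum of its eigenspaces for $\pm1$. If $n\dim E<\dim\mathcal N$, then some nonzero $H\in\mathcal N$ vanishes on $E$. In that case $\|Z\pm tH\|\le1$ for small $t$, contrary to extremality. Hence $\dim E\ge2k$, and $Z$ is good.

From now on let $\dim\mathcal N<2kn$. Append an orthonormal basis of $\mathcal N$ to the list of the $A_i$, with tolerances zero. The list now spans $\mathbb S^n$ and has at most $N+3kn$ members. Relabel it so that $A_1,\dots,A_N$ is a basis, and let $D_1,\dots,D_N$ be the dual basis, so that $A_i\bullet D_j=\mathbf 1_{\{i=j\}}$. Set

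$$\beta=\sum_{i\le N}\epsilon_i\ge(C_0-3)\,n\sqrt k,\qquad p_i=\frac{\epsilon_i}{\beta}\quad(i\le N),\qquad s=50kn.$$

Provided that $C_0\ge10^4+3$, we have

$$\max_ip_i\le\frac1{200s}. \tag{4}$$

By a *sample* we mean a sequence of $s$ independent indices with distribution $p$.

For a subspace $\mathcal L\subseteq\mathbb S^n$ with orthonormal basis $B_1,\dots,B_t$, put $T(\mathcal L)=\sum_aB_a^2$. This psd matrix has trace $t$ and does not depend on the basis. It is the invariant used by Barvinok and Rudelson [6].

We will maximize a random linear function over $\mathcal K$, as Eldan and Singh [8] do in discrepancy theory. The main work lies in choosing that function. A standard Gaussian element of $\mathbb S^n$ has nuclear norm of order $n^{3/2}$, which is too large for us. The matrix $Y$ below has expected nuclear norm $O(n\sqrt k)$, yet it behaves like a standard Gaussian matrix on most of the span of a sample of the $D_i$.

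> **Algorithm 1** Procedure DropRank
>
> **Input:** The matrices $A_i$ and tolerances $\epsilon_i$, prepared as above.
>
> **Output:** A matrix $Z\in\mathcal K$.
>
> 1. Draw a sample, and let $\mathcal L'$ be the span of the corresponding $D_i$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $T'=T(\mathcal L')$, in nonincreasing order of eigenvalue.
> 2. For each $j\ge0$ with $2^j\le n$, let $P_j$ be the orthogonal projection onto the span of the $u_a$ with $2^j\le a<2^{j+1}$. Put $Q_j=P_j+\sqrt2\,(P_0+\dots+P_{j-1})$ and $\ell_j=\lceil\kappa s/2^j\rceil$, where $\kappa=20000$.
> 3. Draw independent $n\times\ell_j$ matrices $G_j,H_j$ with i.i.d. standard Gaussian entries. Let $Y$ be the symmetric part of $\sum_j\ell_j^{-1/2}P_jH_jG_j^TQ_j$.
> 4. Return any maximizer $Z$ of $Y\bullet Z$ over $\mathcal K$.

We will show that, with probability at least $1/5$, every maximizer is good. Four propositions are needed. The first says that if a maximizer is not good, then $Y$ is close to a family of matrices with few parameters.

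**Proposition 2.1** *Let $\mathcal K$ be defined by any finite list of matrices $A_i\in\mathbb S^n$ and tolerances $\epsilon_i\ge0$, and let $Y\in\mathbb S^n$. If some maximizer of $Y\bullet Z$ over $\mathcal K$ is not good, then there are $V,W\in\mathbb R^{n\times k}$ and real numbers $y_i$ such that*

$$Y=VV^T-WW^T+\sum_iy_iA_i,\qquad \sum_i\epsilon_i|y_i|\le\|Y\|_*. \tag{5}$$

*Proof.* The set $\mathcal K$ is the intersection of the operator norm ball with a polyhedron. The polyhedron contains $0$, which is interior to the ball. The normal cone of $\mathcal K$ at the maximizer $Z$ is thus the sum of the two normal cones (Rockafellar [13, Theorem 23.8]). In other words,

$$Y=\Lambda_+-\Lambda_-+\sum_iy_iA_i,$$

where $\Lambda_\pm\succeq0$, $Z\Lambda_\pm=\pm\Lambda_\pm$ and $y_i\,(A_i\bullet Z)=\epsilon_i|y_i|$. Since $Z$ is not good, both $\Lambda_+$ and $\Lambda_-$ have rank less than $k$. Finally,

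$$\operatorname{Tr}\Lambda_++\operatorname{Tr}\Lambda_-+\sum_i\epsilon_i|y_i|=Y\bullet Z\le\|Y\|_*.\qquad\square$$

The next proposition says that a Gaussian vector is rarely close to such a family. It assumes no upper bound on the covariance, which matters because the $D_i$ may be arbitrarily large. We use the counting method of Warren [16], in the following form (see Alon [1]): $M\ge q$ real polynomials of degree at most $2$ in $q$ variables realize at most $(16eM/q)^q$ sign patterns in $\{-,0,+\}^M$.

**Proposition 2.2** *For every $\delta>0$ there is an $\eta>0$ with the following property. Let $s,q$ be any integers with $1\le q\le s/10$, and let $f_1,\dots,f_s$ be polynomials of degree at most $2$ on $\mathbb R^q$. Let $w\in\mathbb R^s$ be a centered Gaussian vector whose covariance has at least $0.7s$ eigenvalues that are at least $1$. Then*

$$\Pr\big(\exists\,\theta\in\mathbb R^q:\ |w_a-f_a(\theta)|\le\eta\ \text{ for at least } 0.9s \text{ indices } a\big)\le\delta^s.$$

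*Proof.* Let $\eta=1/h$, where $h\ge5$ is an integer. Let $\Pi$ project onto the eigenspaces of the covariance with eigenvalue at least $1$. We may write $w=w'+\Pi g$, where $g$ is standard Gaussian and independent of $w'$. Conditioning on $w'$ and absorbing it into the $f_a$, we may assume that $w=\Pi g$.

Consider the polynomials $f_a-j/h$, where $a\le s$ and $j$ is an integer with $|j|\le h^2+1$. There are at most $5h^2s$ of them, so the number of their sign patterns is at most

$$(80eh^2s/q)^q\le(800eh^2)^{s/10}.$$

Fix one representative point for each pattern. If $\theta'$ represents the pattern of $\theta$ and $|f_a(\theta)|\le h+\eta$, then $|f_a(\theta)-f_a(\theta')|\le\eta$.

Since $\mathbb E\exp(\|g\|_2^2/4)=2^{s/2}$, we have $\|g\|_2^2\le h^2s/10$ except with probability at most $2^{s/2}e^{-h^2s/40}$. When this inequality holds, $|w_a|\le h$ for at least $0.9s$ indices. If the event in the statement also occurs, then there are a representative $\theta'$ and a set $J$ of at least $0.8s$ indices with

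$$|w_a-f_a(\theta')|\le2\eta\qquad\text{for all } a\in J. \tag{6}$$

Fix $\theta'$ and $J$. The range of $\Pi$ and the coordinate subspace $\mathbb R^J$ have a common subspace of dimension $t=\lceil s/2\rceil$. The projection of $w$ onto it is standard Gaussian, and (6) confines this projection to a fixed ball of radius $2\eta\sqrt s$. The unit ball of $\mathbb R^t$ has volume at most $(2\pi e/t)^{t/2}$, so (6) has probability at most

$$\big(2\eta\sqrt{es/t}\,\big)^t\le(5/h)^{s/2}.$$

The probability in the statement is therefore at most

$$\Big(\sqrt2\,e^{-h^2/40}\Big)^s+\Big(2\,(800eh^2)^{1/10}(5/h)^{1/2}\Big)^s.$$

Both bases are below $\delta/2$ when $h$ is large. $\square$

For the analysis we draw a second sample $i_1,\dots,i_s$, independent of everything in the procedure. Let $\mathcal L$ be the span of $D_{i_1},\dots,D_{i_s}$.

**Proposition 2.3** *With probability at least $0.9$, the Gram matrix $\Gamma=(D_{i_a}\bullet D_{i_b})_{a,b\le s}$ has at least $0.8s$ eigenvalues that are at least $1/40$.*

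*Proof.* We first claim that at most $2s$ of the matrices $D_1,\dots,D_N$ lie within Frobenius distance $1/2$ of any given subspace of dimension at most $s$. Let $J$ index those that do. For $i\in J$, write $D_i=L_i+E_i$, with $L_i$ in the subspace and $\|E_i\|_F\le1/2$. The identity matrix of order $|J|$ equals

$$(A_i\bullet L_j)_{i,j\in J}+(A_i\bullet E_j)_{i,j\in J}.$$

The first summand has rank at most $s$, so the second has nuclear norm at least $|J|-s$. The second is also a product of two matrices with Frobenius norms at most $\sqrt{|J|}$ and $\sqrt{|J|}/2$. Hence $|J|-s\le|J|/2$, which proves the claim.

Call a position $a\le s$ *isolated* if $D_{i_a}$ is at distance more than $1/2$ from the span of the other $s-1$ sampled matrices. Condition on those other matrices. By the claim and (4), position $a$ fails to be isolated with probability at most $1/100$. By Markov's inequality, with probability at least $0.9$ there are at least $0.9s$ isolated positions.

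Let $\Gamma_0$ be the principal submatrix of $\Gamma$ on the isolated positions. It is invertible, and each diagonal entry of $\Gamma_0^{-1}$ is the inverse squared distance from one of the corresponding matrices to the span of the rest. Thus $\operatorname{Tr}\Gamma_0^{-1}\le4s$, and at most $s/10$ eigenvalues of $\Gamma_0$ are below $1/40$. Cauchy interlacing finishes the proof. $\square$

Let $\mathcal F$ be the $\sigma$–field generated by the two samples and the matrices $G_j$. Conditionally on $\mathcal F$, the matrix $Y$ is linear in the $H_j$, and so it is centered Gaussian.

**Proposition 2.4** *We have $\mathbb E\|Y\|_*\le1300\sqrt{sn}$. Moreover, with probability at least $0.9$, there is a subspace $\mathcal L_0\subseteq\mathcal L$ of codimension at most $s/10$ in $\mathcal L$ such that*

$$\operatorname{Var}(B\bullet Y\mid\mathcal F)\ge\tfrac12\|B\|_F^2\qquad\text{for all } B\in\mathcal L_0.$$

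*Proof.* Since $2^j\le n\le s$, we have $\kappa\le\ell_j\le2\kappa s/2^j$. Also, $\operatorname{Tr}P_j\le2^j$ and $\operatorname{Tr}Q_j^2\le3\cdot2^j$. Therefore

$$\mathbb E\|Y\|_*\le\sum_j\ell_j^{-1/2}\,\mathbb E\big[\|P_jH_j\|_F\|Q_jG_j\|_F\big]\le\sum_j2^j\sqrt{3\ell_j}\le\sum_j\sqrt{6\kappa s2^j}\le1300\sqrt{sn}.$$

For the second assertion, we first compare $T=T(\mathcal L)$ with $T'$. Deleting one index from the sample lowers $\dim\mathcal L$ by at most one. It therefore changes $T$ either by $0$ or by $B^2$ for some $B$ with $\|B\|_F=1$, and $\|B^2\|_F\le1$. The Efron–Stein inequality [7, Theorem 3.1], applied to each entry, gives $\mathbb E\|T-\mathbb ET\|_F^2\le s$. As $T'$ is an independent copy of $T$,

$$\mathbb E\|T-T'\|_F^2\le2s. \tag{7}$$

For $B\in\mathbb S^n$, put $B^{(j)}=P_jBQ_j$. For symmetric $B$ and $B'$, the weights in $Q_j$ give

$$\sum_jB^{(j)}\bullet B'^{(j)}=\sum_j\operatorname{Tr}(P_jBP_jB')+2\sum_{l<j}\operatorname{Tr}(P_jBP_lB')=B\bullet B'. \tag{8}$$

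We also have $B\bullet Y=\sum_j\ell_j^{-1/2}(B^{(j)}G_j)\bullet H_j$. So if $B_1,\dots,B_t$ is an orthonormal basis of $\mathcal L$, the conditional covariance matrix $\Sigma$ of $(B_a\bullet Y)_{a\le t}$ has entries

$$\Sigma_{ab}=\sum_j\frac1{\ell_j}\,(B_a^{(j)}G_j)\bullet(B_b^{(j)}G_j).$$

Write $\mathbb E_G$ for expectation over the $G_j$ with both samples fixed. By (8), $\mathbb E_G\Sigma=I$. For a standard Gaussian vector $g$ and any square matrix $M$, we have $\operatorname{Var}(g^TMg)\le2\|M\|_F^2$. Applying this to the independent columns of the $G_j$ yields

$$\begin{aligned}
\mathbb E_G\|\Sigma-I\|_F^2&\le\sum_j\frac2{\ell_j}\sum_{a,b}\big\|(B_a^{(j)})^TB_b^{(j)}\big\|_F^2\\
&=\sum_j\frac2{\ell_j}\Big\|\sum_aB_a^{(j)}(B_a^{(j)})^T\Big\|_F^2\le8\sum_j\frac{\|P_jTP_j\|_F^2}{\ell_j}.
\end{aligned} \tag{9}$$

The last step uses $0\preceq\sum_aP_jB_aQ_j^2B_aP_j\preceq2P_jTP_j$.

Since $\operatorname{Tr}T'\le s$, the eigenvalues of $T'$ on the range of $P_j$ are at most $s/2^j\le\ell_j/\kappa$. Hence

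$$\sum_j\frac{\|P_jT'P_j\|_F^2}{\ell_j}\le\frac1\kappa\sum_j\operatorname{Tr}(P_jT')\le\frac s\kappa.$$

Since $\ell_j\ge\kappa$ and the $P_j$ are mutually orthogonal, we also have

$$\sum_j\frac{\|P_j(T-T')P_j\|_F^2}{\ell_j}\le\frac{\|T-T'\|_F^2}\kappa.$$

Together with (7) and (9), these bounds give

$$\mathbb E\|\Sigma-I\|_F^2\le8\Big(\frac{2s}\kappa+\frac{4s}\kappa\Big)=\frac{48s}{\kappa}.$$

The number of eigenvalues of $\Sigma$ below $1/2$ is at most $4\|\Sigma-I\|_F^2$, so its expectation is at most $s/100$. With probability at least $0.9$ it is at most $s/10$, and the remaining eigenvectors determine $\mathcal L_0$. $\square$

*Proof of Theorem 1.1′.* Let $\theta=(V,W,(y_j)_{j>N})$, a vector of at most $5kn=s/10$ variables. For $i\le N$, define the polynomial

$$f_i(\theta)=D_i\bullet\Big(VV^T-WW^T+\sum_{j>N}y_jA_j\Big),$$

which has degree at most $2$. Put $w_a=D_{i_a}\bullet Y$, and set

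$$\phi(Y)=\inf_\theta\sum_{i\le N}p_i\,|D_i\bullet Y-f_i(\theta)|,\qquad \psi=\inf_\theta\frac1s\sum_{a=1}^s|w_a-f_{i_a}(\theta)|.$$

In a representation (5), we have $y_i=D_i\bullet Y-f_i(\theta)$ for $i\le N$. By Proposition 2.1, every maximizer is thus good as soon as

$$\beta\,\phi(Y)>\|Y\|_*. \tag{10}$$

The events in Propositions 2.3 and 2.4 belong to $\mathcal F$ and hold together with probability at least $0.8$. When they do, there is a subspace of $\mathbb R^s$ of dimension at least $0.7s$ on which both $z^T\Gamma z\ge\|z\|_2^2/40$ and $\sum_az_aD_{i_a}\in\mathcal L_0$. On this subspace,

$$\operatorname{Var}(z^Tw\mid\mathcal F)\ge\|z\|_2^2/80.$$

We may then apply Proposition 2.2, conditionally on $\mathcal F$, to the vector $9w$ and the polynomials $9f_{i_a}$, with $\delta=1/2$. For the resulting absolute constant $\eta$, we obtain

$$\Pr(\psi\ge\eta/90)\ge0.4.$$

The second sample is independent of $Y$, so $\mathbb E[\psi\mid Y]\le\phi(Y)$. By Markov's inequality, the events $\psi\ge\eta/90$ and $\phi(Y)\le\eta/900$ occur together with probability at most $0.1$. Consequently,

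$$\Pr\big(\phi(Y)>\eta/900\big)\ge0.3.$$

By Proposition 2.4, $\|Y\|_*\le13000\sqrt{50}\,n\sqrt k$ with probability at least $0.9$. Recall that $\beta\ge(C_0-3)n\sqrt k$. If $C_0$ is a sufficiently large absolute constant, then (10) holds with probability at least $0.2$. $\square$

We turn to part (b). Our examples are regular simplices whose edges carry suitably arranged tolerances. Let $E_{ab}=(e_a-e_b)(e_a-e_b)^T$, where the $e_a$ are the standard basis vectors. The equations $E_{ab}\bullet X=2$ are solved by $X=I$.

**Proposition 2.5** *Let $X_0\in\mathbb S^\nu$ have rank at most $\nu-1-k$. Define $\Delta\in\mathbb S^\nu$ by $\Delta_{aa}=0$ and $E_{ab}\bullet X_0=2(1+\Delta_{ab})$ for $a\ne b$. Then $\Delta\bullet P=k$ for some orthogonal projection $P$ of rank $k$.*

*Proof.* If $\sum_av_a=0$, then

$$-2v^TX_0v=\sum_{a\ne b}v_av_b\,(E_{ab}\bullet X_0)=2\big(v^T\Delta v-\|v\|_2^2\big).$$

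The vectors in $\ker X_0$ whose coordinates sum to zero form a space of dimension at least $k$. Let $P$ project onto a $k$–dimensional subspace of it. $\square$

*Proof of Theorem 1.1(b).* Take the $r(r+1)/2$ equations $E_{ab}\bullet X=2$ for $1\le a<b\le r+1$, and repeat one of them until there are $m$ equations. It remains to decide which equation receives which tolerance. Assume that $c_0\le1/36$.

We first dispose of the large tolerances. Put $\tau=\sqrt{c_0/k}$. By hypothesis, at most $\sqrt{c_0}\,kr\le kr/6$ tolerances exceed $\tau$. Set aside $\lfloor k/2\rfloor\ge k/3$ vertices. They meet at least $kr/6$ edges, and we give the largest tolerances to those edges.

There remain $\nu=r+1-\lfloor k/2\rfloor\le r$ vertices, which span $M=\nu(\nu-1)/2\ge\nu r/4$ edges. Reserve the next $M$ tolerances $\tau_1\ge\dots\ge\tau_M$ for these edges, and give the rest to the repeated equations. Then

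$$\tau_1\le\tau,\qquad\sum_j\tau_j\le c_0r\sqrt k.$$

Let $k_1=\lceil k/2\rceil$, so that $r-k=\nu-1-k_1$. Apply Proposition 2.5 to the principal submatrix of a putative $X_0$ on the remaining vertices. We see that (2) has no solution if the tolerances $\epsilon_{ab}$ on the $M$ edges satisfy

$$\sum_{a\ne b}\epsilon_{ab}|P_{ab}|<k_1\qquad\text{for every orthogonal projection } P\in\mathbb S^\nu\text{ of rank } k_1. \tag{11}$$

To find such an arrangement, we dominate the tolerances by independent random variables. For each of the $M$ edges, draw $J_{ab}$ uniformly and independently from $\{1,\dots,M\}$, and set $t_{ab}=t_{ba}=\tau_{\lceil J_{ab}/8\rceil}$.

The number of edges with $J_{ab}\le8j$ is either $M$ or a binomial variable of mean $8j$. By the Chernoff bound, it is less than $j$ with probability at most $e^{-3j}$. So with probability at least $0.9$, the $j$–th largest of the $t_{ab}$ is at least $\tau_j$ for every $j$. On this event the tolerances can be assigned so that $\epsilon_{ab}\le t_{ab}$ on all $M$ edges.

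The common mean $\mu$ of the $t_{ab}$ satisfies

$$\nu\mu\le\frac{8\nu\,c_0r\sqrt k}{M}\le32c_0\sqrt k.$$

Let $\Xi$ be the symmetric matrix with zero diagonal and entries $\pm t_{ab}$, where the signs above the diagonal are independent and uniform. Every $P$ in (11) has $\sum_{a,b}|P_{ab}|\le\nu\sqrt{k_1}$. Symmetrization and the contraction principle (Ledoux and Talagrand [11, Lemma 6.3 and Theorem 4.12]) now give

$$\mathbb E\sup_P\sum_{a\ne b}t_{ab}|P_{ab}|\le\mu\nu\sqrt{k_1}+4\,\mathbb E\sup_P|\Xi\bullet P|\le46c_0k_1+4k_1\,\mathbb E\|\Xi\|. \tag{12}$$

We use the following bound of Bandeira and van Handel [4]. If a symmetric $\nu\times\nu$ matrix has independent, symmetrically distributed entries on and above the diagonal, each bounded by $\tau$, then its expected operator norm is $O(\sigma+\tau\sqrt{\ln\nu})$. Here $\sigma^2$ is the largest sum of the variances in a row.

For $\Xi$ we have $\sigma^2\le\nu\tau\mu\le32c_0^{3/2}$. Since $k\ge\ln r\ge\ln\nu$, we also have $\tau\sqrt{\ln\nu}\le\sqrt{c_0}$. Thus the right side of (12) is at most $k_1/2$ when $c_0$ is a small enough absolute constant. The supremum is then below $k_1$ with probability at least $1/2$. This event intersects the domination event above, and any outcome in the intersection yields (11). $\square$

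## 3. Some Applications of the Main Result

We record three consequences. The first uses Theorem 1.2, which is proved in Section 4.

(i) *(Metric Embedding)* Let $v_1,\dots,v_n$ be points in a Euclidean space. Take $A_{ab}=(v_a-v_b)(v_a-v_b)^T$, with right–hand sides $\|v_a-v_b\|_2^2$. Here $m=n(n-1)/2$ and $r=n-1$. For $1\le k\le(n-1)/2$, factoring $X_0=L^TL$ gives a linear map $L$ into $\mathbb R^{n-1-k}$ that preserves all squared distances within a factor

$$1\pm O\big(\sqrt k/n\big).$$

By Proposition 2.5 and the Cauchy–Schwarz inequality, every map of the regular simplex into that space, linear or not, incurs an error of at least $\sqrt k/n$.

The work of Larsen and Nelson [10], Alon and Klartag [3] and Jain [9] determines the optimal Johnson–Lindenstrauss dimension up to a constant factor. For $\epsilon\le n^{-1/2}$ it is $\Theta(n)$, which leaves open how many dimensions can be saved. Our bounds answer this question. For $C_1/(n-1)\le\epsilon\le n^{-1/2}$, the least dimension in which every $n$–point Euclidean set can be represented with relative error $\epsilon$ in its squared distances is

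$$n-1-\Theta(\epsilon^2n^2).$$

(ii) *(Graph Realization)* A framework with $m$ bars that is realizable in some Euclidean space is realizable in $\mathbb R^r$ (Barvinok [5]). Suppose that $s\ge C_0kr$ specified bars are elastic and the others are rigid. By Theorem 1.1(a), the framework fits in $\mathbb R^{r-k}$ if the squared length of each elastic bar may change by a fraction $C_0r\sqrt k/s$. This holds for every graph, all realizable lengths, and every choice of the elastic bars.

For $k\ge\max\{2,\ln r\}$, this fraction is optimal up to a constant. Indeed, the proof of Theorem 1.1(b) selects $s$ edges of the regular simplex on $r+1$ vertices for which the fraction $c_0r\sqrt k/s$ is not enough.

(iii) *(Semidefinite Optimization)* Consider an SDP with $m-1$ equality constraints given by psd matrices and with an arbitrary symmetric objective matrix $C$. Suppose that its optimal value $v^*$ is attained. By Remark (ii), we may append the equation $C\bullet X=v^*$ with tolerance zero. For any tolerances on the constraints with $S_k(\epsilon)\ge C_0r\sqrt k$, we obtain a psd matrix of rank at most $r-k$ that meets those tolerances and has objective value exactly $v^*$.

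## 4. An Extension for Equal Tolerances

Theorem 1.1(a) applies only when $k$ is a small fraction of $r$. To reach $k=r/2$, we use the proposition below. For rank–one matrices it follows from Jain [9, Proposition 3.1], and we claim no novelty for the extension. We include a proof because it follows quickly from Section 2.

**Proposition 4.1** *There is an absolute constant $C_2$ with the following property. Let $n\ge100$, $m\le5N$ and $k=\lfloor n/100\rfloor$, and let $A_1,\dots,A_m\in\mathbb S^n$ satisfy $\|A_i\|_F\le1$. If every tolerance equals $C_2/\sqrt n$, then $\mathcal K$ contains a matrix $Z$ with $\dim\ker(I+Z)\ge k$.*

*Proof.* Take $\eta$ from Proposition 2.2 with $\delta=2^{-6}$, and let $C_2=50/\eta$. Suppose that $\mathcal K$ contains no good matrix. Identify $\mathbb S^n$ isometrically with $\mathbb R^N$, and let $Y$ be standard Gaussian in this space. With probability at least $3/4$ we have $\|Y\|_F\le2\sqrt N$. Since $\|Y\|_*\le\sqrt n\,\|Y\|_F$, the representation (5) then has $\|y\|_1\le2n\sqrt N/C_2$.

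Put $t=\lfloor N/20\rfloor\ge N/25$. We use Maurey's sampling argument: average $t$ independent copies of $\|y\|_1\operatorname{sign}(y_i)A_i$, where $i$ is drawn with probability $|y_i|/\|y\|_1$. Computing the variance shows that $\sum_iy_iA_i$ lies within distance

$$\frac{\|y\|_1}{\sqrt t}\le\frac{10n}{C_2}\le0.3\,\eta\sqrt N$$

of the span of at most $t$ of the $A_i$. (This is trivial if $y=0$.) Hence, for some set $J$ with $|J|\le t$, at least $0.9N$ coordinates of $Y$ are within $\eta$ of those of a matrix

$$VV^T-WW^T+\sum_{i\in J}z_iA_i.$$

For fixed $J$, this is a polynomial map of degree $2$ in at most $2kn+t\le N/10$ variables. By Proposition 2.2 and a union bound over $J$, the event just described has probability at most $2^m2^{-6N}\le1/2$. This contradicts the lower bound of $3/4$. $\square$

*Proof of Theorem 1.2.* For the lower bound, take the simplex system on $r+1$ vertices, with one equation repeated as often as needed. If (2) holds with common tolerance $\epsilon$, then Proposition 2.5 gives

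$$k=\Delta\bullet P\le\|\Delta\|_F\|P\|_F\le\epsilon\,(r+1)\sqrt k.$$

For the upper bound, suppose first that $k\le r/(2C_0)$. Then $\epsilon=2C_0\sqrt k/r$ is at most $k^{-1/2}$. Since $m\ge r^2/2$, the capped sum equals $m\epsilon\ge C_0r\sqrt k$, and Theorem 1.1(a) applies.

If $k>r/(2C_0)$, it suffices to reach rank at most $r/2$ with error $O(r^{-1/2})$. For bounded $r$ we may take $X_0=0$, so let $r$ be large. Start from an exact solution of rank at most $r$. As long as the current matrix has rank $n>r/2$, we have

$$m\le r(r+3)/2\le5n(n+1)/2.$$

Factor the current matrix as $UU^T$, where $U$ has $n$ columns. Proposition 4.1, used as in (3), lowers the rank by at least $n/200$ and multiplies each $A_i\bullet X$ by a factor within $C_2\sqrt{2/r}$ of $1$. After at most $140$ such steps, the rank is at most $r/2$ and the accumulated relative error is $O(r^{-1/2})$. $\square$

## 5. Conclusion

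For ranks $r-k$ between $r/2$ and $r-1$, the error in the theorem of So, Ye and Zhang can be lowered from order $\sqrt{\ln r/r}$ to order $\sqrt k/r$, and no further. For $k$ between $\ln r$ and a small multiple of $r$, the worst case under arbitrary tolerances is decided, up to a constant factor, by comparing $S_k(\epsilon)$ with $r\sqrt k$.

Some restriction on $k$ in Theorem 1.1(b) is necessary. Suppose that $m=r(r+1)/2$. Then some $Z\in\mathbb S^r$ with $\|Z\|=1$ is orthogonal to $U^TA_iU$ for all $i\ge2$. Using $Z$ or $-Z$ in (3) shows that the tolerances $(1,0,\dots,0)$ suffice for $k=1$. We do not know whether part (b) holds for all $2\le k<\ln r$.

Finally, the main step of Procedure DropRank is a single semidefinite program, which we have assumed to be solved exactly. We have not analyzed its bit complexity or tried to optimize the constants.
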